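# A Short Proof of Equivariance-Based Control Barrier Function Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiltz and Dimarogonas construct a Control Barrier Function (CBF) by moving a partially known CBF along equivariances of the dynamics and maximizing over the copies. Their proof selects an input signal, follows maximizing parameters along the resulting trajectory, integrates the barrier inequality, and differentiates again. We give a proof that consists of one comparison and one difference quotient, and involves no trajectories. It yields the barrier inequality without assuming any regularity of the constructed function. As in the original proof, the input transformations must be onto, and the two conditions on neighboring parameters must use the same radius. The printed statement can be read without these requirements, and we show by counterexamples that it is then false.

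**Index Terms.** Control barrier functions, equivariance, Dini derivative.

## I. Introduction

CBFs certify that a control system can be kept within a set of safe states [1], [2]. They are often expensive to compute, so it is useful to obtain many CBF values from a few known ones. Equivariances, that is, state transformations that preserve the dynamics, offer a way to do so.

Wiltz and Dimarogonas [3] develop this idea in two steps. They first show that the reachability-based CBF of [4] inherits the symmetries shared by the dynamics and the constraints [3, Thm. 3]. A discrete-time analogue for optimal cost functions is [5, Thm. 4]. Their main synthesis result [3, Thm. 9] then dispenses with symmetric constraints: a CBF known only near a set $\mathcal M$ generates a CBF on the region swept out by transformed copies of $\mathcal M$. A related transfer of smooth CBFs between obstacles is studied in [6]. We know of no proof of [3, Thm. 9] other than the original one.

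The contribution of this paper is a shorter proof of that theorem. We observe that, at each state, a single copy of the given CBF touches the constructed function from below on an entire ball. The barrier inequality then passes directly from the copy to the constructed function.

Touching from below is a classical device in envelope theorems [7], [8]. It is used for completely known CBFs in [3, Thm. 8], and closure of viscosity CBFs under maxima is shown in [9, Thm. 3]. The comparison between neighboring copies also appears in the original proof, where it is applied along a trajectory. What is added here is that this comparison holds on a ball, which makes the whole trajectory argument unnecessary. Under uniformity assumptions, the same comparison also gives Lipschitz continuity.

We make explicit two requirements that the original proof uses tacitly: the input transformations are onto, and the two conditions on neighboring parameters refer to the same radius. Neither can be dropped. As in the original proof, compactness of the safe set is treated as a side condition, and we show that it does not follow from the hypotheses. No result of [3] is used in our proofs.

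Section II fixes the setting. Section III briefly treats symmetric constraints, and Section IV proves the main theorem. Section V contains the examples, and Section VI concludes.

*Notation:* $\mathcal B_r$ is the open Euclidean ball of radius $r$ about the origin, and $\oplus$ is the Minkowski sum. An extended class $\mathcal K_e$ function is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

## II. Background

We study the system
$$
\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m, \tag{1}
$$
with $f$ Lipschitz continuous. Admissible input signals $\boldsymbol u$ take values in $\mathcal U$ and are continuous almost everywhere. The solution $\boldsymbol\varphi(t;x,\boldsymbol u)$ starting at $x$ is assumed to exist for all $t\ge0$.

### A. Barrier Functions in the Dini Sense

For a real function $\phi$ defined near $x$, let
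$$
d\phi(x;v):=\liminf_{t\downarrow0}\frac{\phi(x+tv)-\phi(x)}{t}.
$$

**Definition 1** (CBF in the Dini sense [3], [4]). Let $b$ be defined on an open set containing $\mathcal D\subseteq\mathbb R^n$ and be locally Lipschitz on $\mathcal D$. It is a *CBF on $\mathcal D$* if, for some extended class $\mathcal K_e$ function $\alpha$,
$$
\sup_{u\in\mathcal U}db(x;f(x,u))\ge-\alpha(b(x))\qquad\forall x\in\mathcal D. \tag{2}
$$

The definition in [3] also supposes that the zero super-level set is compact and lies in the domain. This side condition is neither used nor verified in the proof of [3, Thm. 9], and the construction does not preserve it (Example 1). Where it is wanted, it must be checked separately.

### B. Equivariant Dynamics

**Definition 2** (Equivariance). Let $D:\mathbb R^n\to\mathbb R^n$ be a diffeomorphism with Jacobian $J_D$. System (1) is *equivariant with respect to $D$* if there is a map $D_u$ from $\mathcal U$ onto $\mathcal U$ such that
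$$
f(D(x),D_u(u))=J_D(x)\,f(x,u)\qquad\forall x\in\mathbb R^n,\ u\in\mathcal U. \tag{3}
$$

In [3, Def. 3], $D_u$ is called an isomorphism $\mathcal U\to\mathcal U$, and any bijection of $\mathcal U$ is covered by Definition 2. The text of [3] also admits $D_u(\mathcal U)\subsetneq\mathcal U$ and calls the case of equality *strong* equivariance. With a proper inclusion, the synthesis theorem is false (Example 2).

## III. Equivariances and Symmetric Constraints

Fix a Lipschitz constraint function $h$, a target set $\mathcal F$, a horizon $T$ and a constant $\gamma\ge0$. The reachability-based CBF of [4] is
$$
H_T(x):=\max_{\boldsymbol u}\ \min_{t\in[0,T]}\big[h(\boldsymbol\varphi(t;x,\boldsymbol u))-\gamma t\big], \tag{4}
$$
where $\boldsymbol u$ ranges over the admissible inputs whose trajectory meets $\mathcal F$ during $[0,T]$. For completeness, we prove its symmetry. The change of variables is the one used in [3], and uniqueness of solutions reduces the verification to a single identity.

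**Theorem 1** (Symmetry of $H_T$, cf. [3, Thm. 3]). Let (1) be equivariant with respect to $D$, with $D_u$ a homeomorphism of $\mathcal U$. If $h\circ D=h$ and $D(\mathcal F)=\mathcal F$, then $H_T(D(x))=H_T(x)$ wherever $H_T(x)$ is defined.

*Proof.* The chain rule, (3) and uniqueness of solutions give
$$
\boldsymbol\varphi(t;D(x),D_u\circ\boldsymbol u)=D(\boldsymbol\varphi(t;x,\boldsymbol u)).
$$
Thus the trajectories generated by $(x,\boldsymbol u)$ and $(D(x),D_u\circ\boldsymbol u)$ have the same values of $h$ and lie in $\mathcal F$ at the same times. Since $\boldsymbol u\mapsto D_u\circ\boldsymbol u$ permutes the admissible inputs, (4) maximizes over the same set of numbers at $x$ and at $D(x)$. ∎

## IV. Equivariance-Based Synthesis for General Constraints

Let $D_\sigma$, $\sigma\in\mathcal P\subseteq\mathbb R$, be a family of diffeomorphisms of $\mathbb R^n$. No regularity in $\sigma$ is required.

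### A. Synthesis from a Partially Known CBF

**Assumption 1** (Given CBF). The function $b:\mathbb R^n\to\mathbb R$ is a CBF on $\mathcal D$ with function $\alpha$, and $\mathcal M$ is a set with $\mathcal M\oplus\mathcal B_r\subseteq\mathcal D$ for some $r>0$.

Define
$$
b_\sigma:=b\circ D_\sigma,\qquad \mathcal M_\sigma:=D_\sigma^{-1}(\mathcal M),\qquad \widehat{\mathcal M}:=\bigcup_{\sigma\in\mathcal P}\mathcal M_\sigma,
$$
and
$$
B(x):=\max\{b_\sigma(x)\mid \sigma\in\mathcal P,\ x\in\mathcal M_\sigma\},\qquad x\in\widehat{\mathcal M}. \tag{5}
$$
As in [3], the maximum is understood to exist. Evaluating it requires the values of $b$ on $\mathcal M$ only.

The next assumption says that each copy dominates its neighbors on its own set, and that the neighboring sets cover a neighborhood of that set.

**Assumption 2** (Neighboring parameters). There are $\varepsilon,\delta>0$ such that, with $\sigma,\tau$ ranging over $\mathcal P$,
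$$
y\in\mathcal M_\tau,\quad|\tau-\sigma|<\varepsilon\quad\Longrightarrow\quad b_\tau(y)\ge b_\sigma(y), \tag{6}
$$
$$
y\in\mathcal M_\sigma\oplus\mathcal B_\delta\quad\Longrightarrow\quad y\in\mathcal M_\tau\ \text{ for some }\tau\text{ with }|\tau-\sigma|<\varepsilon. \tag{7}
$$
Here $\delta$ may depend on $\sigma$. The radius $\varepsilon$ may depend on $(\sigma,\tau)$, provided that the same function $\varepsilon(\sigma,\tau)$ is used in (6) and (7).

**Theorem 2** (Synthesis under partial knowledge, cf. [3, Thm. 9]). Let Assumptions 1 and 2 hold, and let (1) be equivariant with respect to every $D_\sigma$ in the sense of Definition 2. Then $\widehat{\mathcal M}$ is open and
$$
\sup_{u\in\mathcal U}dB(x;f(x,u))\ge-\alpha(B(x))\qquad\forall x\in\widehat{\mathcal M}. \tag{8}
$$
In particular, $B$ is a CBF on every $\mathcal D_B\subseteq\widehat{\mathcal M}$ on which it is locally Lipschitz. Its zero super-level set is
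$$
\mathcal C=\bigcup_{\sigma\in\mathcal P}\{x\in\mathcal M_\sigma\mid b_\sigma(x)\ge0\}. \tag{9}
$$

*Proof.* Fix $x\in\widehat{\mathcal M}$, let $\sigma$ attain the maximum in (5), and put $z:=D_\sigma(x)$. Then $z\in\mathcal M$ and $B(x)=b(z)$.

Let $\|y-x\|<\delta$. By (7), $y\in\mathcal M_\tau$ for some $\tau$ with $|\tau-\sigma|<\varepsilon$. Hence $\widehat{\mathcal M}$ is open, and (5) and (6) give
$$
B(y)\ge b_\tau(y)\ge b_\sigma(y). \tag{10}
$$

Now take any $\tilde u\in\mathcal U$ and set $w:=f(z,\tilde u)$. By Definition 2, there is $u\in\mathcal U$ such that $v:=f(x,u)$ satisfies $J_{D_\sigma}(x)\,v=w$. Thus $D_\sigma(x+tv)=z+tw+o(t)$. Since $b$ is Lipschitz near $z$, (10) yields, as $t\downarrow0$,
$$
\frac{B(x+tv)-B(x)}{t}\ \ge\ \frac{b(D_\sigma(x+tv))-b(z)}{t}\ =\ \frac{b(z+tw)-b(z)}{t}+o(1).
$$
Therefore $dB(x;f(x,u))\ge db(z;f(z,\tilde u))$. As $\tilde u$ was arbitrary, (2) at $z$ gives
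$$
\sup_{u\in\mathcal U}dB(x;f(x,u))\ge-\alpha(b(z))=-\alpha(B(x)).
$$
Finally, (9) holds because a maximum is nonnegative exactly when one of its entries is. ∎

*Remark 1.* The proof in [3] starts from an input signal that satisfies the barrier inequality on a whole time interval. Condition (2) does not by itself provide such a signal, since its supremum need not even be attained. That proof also needs the Lipschitz continuity of $B$ to return from the trajectory to its tangent line. Neither step occurs above.

*Remark 2.* For constant $\varepsilon$, conditions (6) and (7) are exactly the first two conditions of [3, Thm. 9]. The third condition there only ensures that (6) can be checked from the known values of $b$, and we do not need it.

In [3], the radius may also vary with the parameter. Taken literally, this gives (6) with radius $\varepsilon(\tau)$ and (7) with radius $\varepsilon(\sigma)$. The original proof nevertheless applies (6) to the parameter supplied by (7), and so identifies the two radii. Assumption 2 records this identification. Without it, the statement is false (Example 3).

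The distinction disappears if the sets $\mathcal M_\sigma$ are pairwise disjoint and $\delta$ is constant. Indeed, given $y\in\mathcal M_\sigma\oplus\mathcal B_\delta$, choose $\tau$ with $y\in\mathcal M_\tau$, and $x\in\mathcal M_\sigma$ with $\|x-y\|<\delta$. The literal form of (7), applied to $x\in\mathcal M_\tau\oplus\mathcal B_\delta$, gives a parameter within $\varepsilon(\tau)$ of $\tau$ whose set contains $x$. This parameter must be $\sigma$, so Assumption 2 holds with $\varepsilon=\varepsilon(\tau)$.

### B. Lipschitz Continuity

In [3, Lem. 10], Lipschitz continuity of $B$ is addressed through Lipschitz localizations of the map $x\mapsto\{\sigma\mid x\in\mathcal M_\sigma\}$. Inequality (10) gives a different criterion, which needs no information about that map.

**Corollary 3.** In addition to the premises of Theorem 2, let $\delta$ be independent of $\sigma$, and let the functions $b_\sigma$ share a Lipschitz constant on each ball. Then $B$ is locally Lipschitz, and hence a CBF, on all of $\widehat{\mathcal M}$.

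*Proof.* Let $x,y\in\widehat{\mathcal M}$ lie in an open ball of radius $\delta/2$ with common Lipschitz constant $L$. If $\sigma$ is a maximizer at $x$, then (10) gives
$$
B(x)-B(y)\le b_\sigma(x)-b_\sigma(y)\le L\|x-y\|.
$$
Exchanging $x$ and $y$ completes the proof. ∎

The common constant exists, for instance, if $b$ is locally Lipschitz on $\mathbb R^n$ and the $D_\sigma$ are rigid motions with uniformly bounded translation parts.

### C. Synthesis from a Completely Known CBF

The result for a completely known CBF is a special case. The common Lipschitz constant assumed below is also used in its original proof.

**Corollary 4** (cf. [3, Thm. 8]). Let $b$ be a CBF on $\mathbb R^n$, let (1) be equivariant with respect to every $D_\sigma$, and let the $b_\sigma$ share a Lipschitz constant on each ball. If $B=\max_{\sigma\in\mathcal P}b_\sigma$ exists at every point, then it is a CBF on $\mathbb R^n$ with zero super-level set $\bigcup_\sigma\{b_\sigma\ge0\}$.

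*Proof.* Take $\mathcal M=\mathbb R^n$ and $\delta=1$. Set $\varepsilon(\sigma,\sigma)=1$, and $\varepsilon(\sigma,\tau)=|\tau-\sigma|$ for $\tau\ne\sigma$. Each parameter is then its own only neighbor, so (6) and (7) hold trivially. Apply Theorem 2 and Corollary 3. ∎

## V. Examples

In each example, $b$ is a CBF on the whole state space with a compact zero super-level set. The first example illustrates Theorem 2. The other two show that the requirements we made explicit cannot be dropped.

**Example 1** (Compactness is not inherited). Let $\dot x=u$ with $\mathcal U=\mathbb R^2$, and let $b(x)=1-\|x\|^2$. The input $u=-x$ verifies (2) with $\alpha$ the identity. Take $D_\sigma(x)=(x_1,x_2+\sigma)$ for $\sigma\in\mathbb R$, the identity as input transformation, and $\mathcal M=\mathbb R\times\{0\}$.

On $\mathcal M_\tau=\mathbb R\times\{-\tau\}$ we have $b_\tau(y)=1-y_1^2\ge b_\sigma(y)$, and Assumption 2 holds with $\varepsilon=\delta=1$. The resulting CBF is $B(x)=1-x_1^2$, whose zero super-level set is an unbounded strip.

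**Example 2** (Input transformations that are not onto). Let $\dot x=u-x$ with $\mathcal U=[0,\infty)$, and let $b(x)=1-x^2$. The input $u=0$ verifies (2) with $\alpha$ the identity. Take $\mathcal M=\mathcal P=\mathbb R$ and, for every $\sigma$,
$$
D_\sigma(x)=x+2,\qquad D_u(u)=u+2.
$$
Identity (3) holds, $D_u$ is injective with $D_u(\mathcal U)\subsetneq\mathcal U$, and all conditions on neighboring parameters hold trivially. However, the smooth function $B(x)=1-(x+2)^2$ satisfies $B(-1)=0$ and
$$
dB(-1;f(-1,u))=-2(u+1)\le-2\qquad\forall u\in\mathcal U.
$$
Thus (8) fails for every $\alpha$.

**Example 3** (Mismatched radii). Let $\dot x=u$ with $\mathcal U=\{-1,1\}$, and let $b(x)=1-|x-1|$. The supremum in (2) equals $1$ for $x\neq1$ and $-1$ for $x=1$, so (2) holds with $\alpha(a)=e^a-1$. Take $\mathcal M=(-\infty,0]$, on which $b(x)=x$, and
$$
\mathcal P=\{s2^k\mid s=\pm1,\ k\in\mathbb Z\},\qquad D_{s2^k}(x)=sx+k,\qquad \varepsilon(\sigma)=|\sigma|.
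$$
The system is equivariant, with the bijections $u\mapsto su$ as input transformations. The normalization $D_0(\mathcal M)=\mathcal M$ used in [3] is obtained by subtracting one from all parameters.

The parameters within $\varepsilon(\sigma)$ of $\sigma=s2^k$ are the numbers $\rho=s2^j$ with $j\le k$. For these and for $x\in\mathcal M_\sigma$, we have $D_\rho(x)\le D_\sigma(x)\le0$. Hence $b_\sigma(x)\ge b_\rho(x)$ and $D_\rho(\mathcal M_\sigma)\subseteq\mathcal M$. Moreover, $\mathcal M_\sigma\oplus\mathcal B_1\subseteq\mathcal M_{\sigma/2}$. All three conditions of [3, Thm. 9] therefore hold in the literal form described in Remark 2.

Yet
$$
B(x)=\max\{sx+k\mid s=\pm1,\ k\in\mathbb Z,\ sx+k\le0\}=-\operatorname{dist}(x,\mathbb Z).
$$
This function is Lipschitz, but $B(0)=0$ and $dB(0;\pm1)=-1$. Thus (8) again fails for every $\alpha$.

## VI. Conclusion

With onto input transformations and a common radius in the two parameter conditions, synthesis from a partially known CBF rests on one local fact: at every state, a transformed copy of the given CBF touches the constructed function from below. The barrier inequality follows from a single difference quotient. With a uniform covering radius and common Lipschitz constants, the same fact also gives local Lipschitz continuity.
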